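\documentclass[fleqn,10pt]{article}
\usepackage[a4paper,left=3cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\setlist[description]{leftmargin=*}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\stress}{Stress}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{Hyperbolic Distance Recovery under Gaussian Noise\\ and the Computational Cost of Curvature}
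\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ arbitrary points in hyperbolic space of fixed dimension and known curvature $-\kappa$, whose distances are observed with independent Gaussian errors of known variance $\sigma^2$. For every curvature, stress minimization recovers the distances with total squared error $O(\sigma^2n\log n)$, which is optimal up to the logarithm. For efficient methods the relevant parameter is $s=\sigma\sqrt\kappa$. We introduce L-sweep, a recursive landmark method that runs in polynomial time and has error $\sigma^2n(1+\min\{s,\sqrt n\})$, up to a power of $\log(n+1/s)$. It needs no assumption on the diameter or the distribution of the points, and it returns distances rather than coordinates. Under the planted clique hypothesis, the exponent of $n$ in this bound is the best possible in polynomial time whenever $s$ is a power of $n$, already in the hyperbolic plane. The results extend to tree metrics, where the two rates are $n$ and $n^{3/2}$.
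\end{abstract}

\section{Introduction}
Hyperbolic embeddings are used to represent hierarchical data and to estimate distances in large networks \cite{rigel,hypy,sala}. Their quality is usually measured by \emph{stress}, the least-squares error of the distances, which is a non-convex function of the points. The methods \texttt{hydra} and \texttt{L-hydra} of Keller-Ressel and Nargang \cite{hydra,lhydra} minimize \emph{strain} instead. This requires only linear algebra, and on exact data $d+1$ landmarks in general position recover any configuration in dimension $d$. On real data, however, the errors reported in \cite{lhydra} are about twice those of stress minimization, and the remedy proposed there is a local search without guarantees. This leaves a basic question: when the data are inexact, can an efficient method be as accurate as global stress minimization?

We answer this question for arbitrary configurations in fixed dimension, observed with independent Gaussian noise. The answer depends on $s=\sigma\sqrt\kappa$, the noise level measured in units of the radius of curvature. Write $s=n^\alpha$. The stress minimizer has total squared error $\sigma^2n^{1+o(1)}$ for every $\alpha$, and no estimator does better in the worst case (Theorem~\ref{thm:stress}). Our main result is a polynomial-time algorithm, \texttt{L-sweep}, that estimates the distances with error
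\begin{equation}\label{eq:exponent}
\sigma^2n^{e(\alpha)+o(1)},\qquad e(\alpha)=\begin{cases}1,&\alpha\le0,\\ 1+\alpha,&0\le\alpha\le1/2,\\ 3/2,&\alpha\ge1/2\end{cases}
\end{equation}
(Theorem~\ref{thm:main}). Under the planted clique hypothesis, no polynomial-time method has a smaller exponent (Theorem~\ref{thm:hard}). Thus the accuracy of stress minimization can be reached efficiently, up to logarithms, when the noise is comparable to the radius of curvature or polynomially smaller. Under the hypothesis, it cannot be reached when the noise is polynomially larger.

\section{Background}

\subsection{Hyperbolic space}
Fix $d\ge2$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. Hyperbolic space of curvature $-\kappa$ is the hyperboloid $\cH_d=\{x\in\RR^{d+1}:x\circ x=1,\ x_1>0\}$ with distance $\kappa^{-1/2}\arcosh(x\circ y)$, where $\circ$ is the Lorentz product. For $\kappa=1$ we write $\dist$ for the distance, and we use two further models \cite{ratcliffe}.

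In the upper half-space of $\RR^d$, let $h_x$ be the height of $x$ and $\bar x$ its mirror image in the boundary. Then
\begin{equation}\label{eq:half}
\dist(x,y)=2\log\rho(x,y)-\log(2h_x)-\log(2h_y),\qquad \rho(x,y)=|x-y|+|\bar x-y|.
\end{equation}
The function $\rho$ is symmetric and $2$-Lipschitz in each argument. If $y$ lies on the vertical axis, then
\begin{equation}\label{eq:axis}
2\max\{|x|,h_y\}\le\rho(x,y)\le4\max\{|x|,h_y\}.
\end{equation}
In the unit ball, with $p_x=1-|x|^2$,
\begin{equation}\label{eq:ball}
\dist(x,y)=2\log\tilde\rho(x,y)-\log p_x-\log p_y,\qquad\tilde\rho(x,y)=|x-y|+\sqrt{|x-y|^2+p_xp_y}.
\end{equation}
The \emph{Gromov product} is $(x|y)_o=\frac12(\dist(x,o)+\dist(y,o)-\dist(x,y))$. There is an absolute constant $\delta_0$ such that every chain $y_0,\dots,y_k$ satisfies
\begin{equation}\label{eq:chain}
(y_0|y_k)_o\ge\min_{1\le j\le k}(y_{j-1}|y_j)_o-\delta_0\lceil\log_2k\rceil,
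\end{equation}
see \cite{gromov}. In a tree the same holds with $\delta_0=0$.

\subsection{Recovery of noisy distances}
Let $X=(x_1,\dots,x_n)$, $n\ge3$, be any points in $\cH_d$, not necessarily distinct, with distance matrix $D=D(X)$ at curvature $-\kappa$. We observe the symmetric matrix $Y$ with zero diagonal and
\begin{equation}\label{eq:model}
Y_{ij}=D_{ij}+\sigma\xi_{ij}\qquad(i<j),
\end{equation}
where the $\xi_{ij}$ are independent standard normal variables. Both $\sigma$ and $\kappa$ are known. The error of an estimate $\hat D$ is $\norm{\hat D-D}_F^2$. Maximum likelihood estimation amounts to minimizing
\[\stress(X')^2=\norm{Y-D(X')}_F^2\]
over all configurations $X'$. A Bayesian treatment of a closely related model is given in \cite{liu}.

\subsection{Strain-based and spectral estimators}
Strain minimization uses the fact that $\cosh(\sqrt\kappa D)$ has rank at most $d+1$. The transformation amplifies errors exponentially in the distance; see the perturbation analysis in \cite{sala}, and \cite{tabaghi} for semidefinite variants. In Euclidean space, perturbation bounds for classical and landmark scaling are given in \cite{arias}, and an error of order $n$ is obtained in \cite{zhang} when both noise and loss refer to \emph{squared} distances. Singular value thresholding of $Y$ itself is consistent for points in a fixed compact metric space \cite{chatterjee}. Huang, Jiradilok and Mossel \cite{hjm1,hjm2} denoise distances between points sampled from a regular measure, and in \cite{hjm2} they ask whether distance denoising has a statistical--computational gap in their setting. We allow arbitrary configurations, which may have clusters on any number of scales.

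Our algorithm uses a principle of fast summation methods \cite{barnes,greengard,hackbusch}: a kernel matrix has low numerical rank between well-separated sets. In those methods the positions are known. Here the sets must be found from data whose noise may far exceed the separation. We also use Gromov's tree approximation \cite{gromov}, Gaussian rounding of semidefinite programs \cite{gw} and rank-penalized least squares \cite{bunea}.

\subsection{Computational barriers}
Our hardness result assumes the following standard conjecture, cf.\ \cite{mawu,bbh}.
\begin{description}
\item[Planted clique hypothesis.] Let $k=k(N)\le N^{1/2-\epsilon}$ for some $\epsilon>0$. For every randomized polynomial-time test, the acceptance probabilities on the random graph $G(N,1/2)$, with and without a clique planted on $k$ random vertices, differ by $o(1)$.
\end{description}
As is customary, we treat arithmetic, elementary functions, singular value decompositions and Gaussian sampling as exact; see \cite{mawu} for discretization. The passage from graphs to Gaussian matrices in our reduction is from \cite{mawu,bbh}. Hiding one planted clique among many is an idea used for planted partial colourings in \cite{kothari}, and a related low-degree barrier for block models is proved in \cite{luogao}. The new issue is that hyperbolic distances also reveal the direction in which a cluster lies. The reduction has to simulate this information, and this is where $s$ enters.

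\section{The recursive landmark algorithm}

\subsection{Formulation of the splitting problem}
In describing and analysing the algorithm we multiply $Y$ by $\sqrt\kappa$, so that the curvature is $-1$ and the noise level is $s$. Set
\[L=\log(n+1/s),\qquad\theta=L^{-3},\qquad H=\lceil L^4\rceil,\qquad\nu=s\sqrt{6H},\qquad\beta=(1+\nu)L^8.\]
We assume that $L$ exceeds a sufficiently large constant depending on $d$. Otherwise $n$ is bounded and the algorithm returns $Y$.

A variable $y\sim\cN(\mu,s^2)$ can be split into $N$ independent $\cN(\mu,Ns^2)$ variables $y+s\sqrt N(z_t-\bar z)$, where $z_1,\dots,z_N$ are independent standard normal variables with average $\bar z$. Taking $N=6H$ and filling the diagonals with pure noise, we obtain $3H$ independent \emph{copies} $D+\Xi$, in each of which all $n^2$ entries of $\Xi$ are independent $\cN(0,\nu^2)$. Each level of the recursion uses three fresh copies $Y^r=D+\Xi^r$, $r=1,2,3$.

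Let $S$ be a set of $m$ indices. A \emph{split} is a pair of disjoint sets $A,B\subset S$. It is \emph{admissible} if
\begin{equation}\label{eq:adm}
\min\{|A|,|B|\}\ge\theta m\qquad\text{and}\qquad|S\setminus(A\cup B)|\le\min\{|A|,|B|\}/L.
\end{equation}
We will estimate the block $D_{AB}$ by singular value thresholding and recurse on $S\setminus A$ and $S\setminus B$. The error on the block is governed by
\[\cost(A,B)=\min_M\left\{\norm{D_{AB}-M}_F^2+\nu^2m\rank M\right\}.\]
The splitting problem is to find an admissible split of small cost.

\subsection{Solving the splitting problem}
For a vector $w\in\RR^S$ of landmark weights we call $Dw$ a \emph{potential}. Here and below, matrices are restricted to $S\times S$. If $w$ is spread over many landmarks, then $Y^2w$ estimates $Dw$ far more accurately than $Y$ estimates a single distance. A \emph{sweep} of a vector $\hat f$ on $T\subset S$ is a split
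\[A=\{i\in T:\hat f_i\le t\},\qquad B=\{i\in T:\hat f_i\ge t'\},\qquad t<t'.\]
A vector has $O(m^2)$ sweeps. Let $u=\one/m$, and fix any root $a\in S$. We use two subroutines.

\begin{description}
\item[\texttt{weights}$(T,\Lambda,\lambda)$.] Given $T\subset S$, a nonempty landmark set $\Lambda\subset S$ and a scale $\lambda>0$, define
\[\Psi_Z(W)=\sum_{i,j\in T}\min\left\{\lambda^2,\ (Z_i-Z_j)^\top W(Z_i-Z_j)\right\},\]
where $Z_i\in\RR^\Lambda$ is row $i$ of the matrix $Z$, restricted to $\Lambda$. Maximize $\Psi_{Y^1}$, up to an additive error $\lambda^2$, subject to
\[W\succeq0,\qquad W\one=0,\qquad W_{kk}\le|\Lambda|^{-2}\quad(k\in\Lambda).\]
This is a semidefinite program. If $\hat W$ is its solution, return $w\sim\cN(0,\hat W)$, extended by zero to $S$. The entries of $w$ sum to zero.
\item[\texttt{groups}$(b,b')$.] For $b,b'\in S$, put $\hat g(i,j)=\frac12(Y^1_{ia}+Y^1_{ja}-Y^1_{ij})$ and $\hat t=\hat g(b',b)$. Return the set $S_0=\{i\in S:\hat g(i,b)\ge\hat t-\beta\}$ and its \emph{groups}. These are the connected components of the graph on $S_0$ that joins $i<j$ when $\hat g(i,j)\ge\hat t+\beta$.
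\end{description}

Different geometries call for different splits. Algorithm~\ref{algo} lists polynomially many candidates and chooses among them by validation. In it, $\lambda$ ranges over the powers of $2$ in $[e^{-3L},1]$.

\begin{algorithm}[ht]
\caption{\texttt{L-sweep}$(S)$, first called with $S=\{1,\dots,n\}$}\label{algo}
\begin{description}
\item[Step 1] If $m=|S|\le L^{21}$, return the original data $Y_{SS}$.
\item[Step 2] List the following splits, and discard those that are not admissible.
\begin{enumerate}[label=(\alph*)]
\item All sweeps on $S$ of $Y^2u$, and of $Y^2(e_a-e_b)$ for $b\in S$.
\item For each $\lambda$ and $L^2$ independent draws of $w=\texttt{weights}(S,S,\lambda)$, all sweeps on $S$ of $Y^2(u\pm w/(4L))$.
\item For each $b,b'\in S$, call $\texttt{groups}(b,b')$. Add whole groups to $A$ until $|A|\ge m/3$ or none is left, and list $(A,S_0\setminus A)$.
\item For each $b,b'$ and $\lambda$, repeat $L^2$ times: put each group into $\Lambda$ independently with probability $L^{-2}$; if $\Lambda\ne\emptyset$, set $T=S_0\setminus\Lambda$, draw $w=\texttt{weights}(T,\Lambda,\lambda)$ and list all sweeps on $T$ of $Y^2w$.
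\end{enumerate}
\item[Step 3] For each listed split, obtain $\hat M$ from $Y^1_{AB}$ by deleting the singular values below $6\nu\sqrt m$. Select the split with the smallest score $\norm{Y^3_{AB}-\hat M}_F^2-\nu^2|A||B|$.
\item[Step 4] Call \texttt{L-sweep} on $S\setminus A$ and on $S\setminus B$, with the copies of the next level.
\item[Return] $\hat M$ on $A\times B$ and $\hat M^\top$ on $B\times A$. Every other pair lies within $S\setminus A$ or within $S\setminus B$, and receives its value from the first of the two calls that contains it.
\end{description}
\end{algorithm}

\subsection{Theoretical properties}
The first theorem describes what is possible without regard to computation.

\begin{thm}[Optimality of Stress]\label{thm:stress}
For every configuration $X$ and all $\sigma,\kappa>0$, the following holds with probability at least $1-1/n$. For every $\Gamma\ge0$, each $X'$ with $\stress(X')^2\le\stress(X)^2+\Gamma$ satisfies
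\[\norm{D(X')-D}_F^2\le C\sigma^2n\log n+2\Gamma.\]
Conversely, for $n\ge C$, every estimator has error at least $c\sigma^2n$ with probability at least $2/3$ on some configuration.
\end{thm}

\begin{thm}[Efficient Recovery]\label{thm:main}
Let $s=\sigma\sqrt\kappa$. The algorithm \texttt{L-sweep} runs in time polynomial in the input length and $\log(n+1/s)$. For every configuration $X$ in $\cH_d$, its output satisfies, with probability at least $1-1/n$,
\[\norm{\hat D-D}_F^2\le C\sigma^2n\left(1+\min\{s,\sqrt n\}\right)\log^C(n+1/s).\]
\end{thm}

\begin{thm}[Computational Barrier]\label{thm:hard}
Assume the planted clique hypothesis. Let $\alpha,\epsilon>0$ and $\sigma\sqrt\kappa=n^\alpha$. No randomized polynomial-time estimator satisfies
\[\norm{\hat D-D}_F^2\le\sigma^2n^{1+\min\{\alpha,1/2\}-\epsilon}\]
with probability at least $1/2$, for all large $n$ and all configurations in $\cH_2$.
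\end{thm}

Since $\cH_2\subset\cH_d$, the three theorems identify \eqref{eq:exponent} as the optimal exponent in every fixed dimension $d\ge2$, conditionally on the hypothesis when $\alpha>0$. They also show that stress is hard to minimize on random data. Under the hypothesis, no efficient method comes within $\Gamma=\sigma^2n^{e(\alpha)-\epsilon}$ of the minimal squared stress with high probability for all $X$, if $\alpha>0$.

The two ends of the curvature scale give results for flat space and for trees.

\begin{cor}[Euclidean and Tree Distances]\label{cor}
Let $Y$ be given by \eqref{eq:model}.
\begin{enumerate}[label=(\roman*)]
\item If $D$ is the distance matrix of points in $\RR^d$ of diameter at most $\sigma n^K$, with $d$ and $K$ fixed, then error $\sigma^2n\log^{O(1)}n$ is attainable in polynomial time with probability $1-o(1)$.
\item If $D$ is any tree metric, then with probability $1-o(1)$ least squares over tree metrics has error $O(\sigma^2n\log n)$, and error $\sigma^2n^{3/2}\log^{O(1)}n$ is attainable in polynomial time. Under the planted clique hypothesis the exponent $3/2$ cannot be lowered.
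\end{enumerate}
\end{cor}

We prove Theorem~\ref{thm:main} in the rest of this section, and the other statements in Section~\ref{sec:limits}.

\subsection{Blocks of low rank}
We work in the half-space model, with half-open dyadic cubes of $\RR^d$. Let $k_0$ be the least odd integer with $k_0\ge20\sqrt d$. For a dyadic cube $Q$, let $Q^*$ be the concentric half-open cube with $k_0$ times its side. We say that $Q$ \emph{separates} two points if one lies in $Q$ and the other lies outside $Q^*$.

\begin{lem}\label{lem:rank}
If every pair $x_i,x_j$ with $i\in A$, $j\in B$ is separated by a cube from a family $\cQ\neq\emptyset$, then $\cost(A,B)\le C\nu^2m|\cQ|L^d$.
\end{lem}
\begin{proof}
Let $y\in Q$ and $x\notin Q^*$ be points of the half-space, and let $z$ be the centre of $Q$. Since $z$ has positive height, $|\bar x-z|\ge|x-z|\ge20|y-z|$. Consider $\rho(x,z+t(y-z))$ for complex $|t|\le2$. It is a sum of two square roots of quadratic polynomials in $t$, each of which differs from its value at $0$ by a factor $1+\omega$ with $|\omega|\le1/4$. Hence its logarithm is holomorphic and differs from $\log\rho(x,z)$ by at most $1$. By Cauchy's estimate, the Taylor polynomial of degree $q$ has error at most $2^{-q}$ at $t=1$. Its value there is a polynomial of degree $q$ in $y$, with coefficients depending on $x$. This is a kernel of rank at most $(q+1)^d$. We take $q=\lceil3L\rceil+1$, so that $2^{1-q}\le s/n$.

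List each cube twice, once for containing the point from $A$ and once for containing the point from $B$. Sort the list by decreasing side, and assign each pair $(i,j)\in A\times B$ to the first entry that separates it. Consider an entry $Q$ that is to contain $x_j$. For every earlier cube $Q'$, both $Q'$ and $Q'^*$ are unions of dyadic cubes of the size of $Q$. Whether $Q'$ separates $x_i,x_j$ is therefore the same for all $x_j\in Q$. So the pairs assigned to this entry form a product set. The same holds for entries of the other kind.

Thus $A\times B$ is partitioned into at most $2|\cQ|$ product sets, and the expansion applies on each. By \eqref{eq:half}, $D_{AB}$ is entrywise within $s/n$ of a matrix of rank at most $2|\cQ|(q+1)^d+2$.
\end{proof}

The next lemma is the main geometric step. It says that few cubes separate all pairs that the landmarks can tell apart on average. The number of cubes grows only \emph{linearly} in the number of scales, and this produces the factor $s$ in Theorem~\ref{thm:main}.

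\begin{lem}\label{lem:hit}
Let $T,\Lambda\subset S$, $0<\eta<1$ and $0<R_0\le R_1$. Suppose that $|x_i-x_j|\le R_1$ and $\rho(x_i,x_k)\ge R_0$ for $i,j\in T$ and $k\in\Lambda$. Then some family of at most
\[C\eta^{-d-1}\log\left(\frac{CR_1}{\eta R_0}\right)\log m\]
dyadic cubes separates all pairs $i,j\in T$ with
\begin{equation}\label{eq:apart}
\frac1{|\Lambda|}\sum_{k\in\Lambda}\left|\log\rho(x_i,x_k)-\log\rho(x_j,x_k)\right|\ge\eta.
\end{equation}
\end{lem}
\begin{proof}
Put $G=12k_0\sqrt d/\eta$. For a dyadic cube $Q$ of side $h\in[R_0/G,R_1]$, let $\omega(Q)$ be the fraction of landmarks within Euclidean distance $Gh$ of $Q$. A landmark is counted by at most $CG^d$ cubes of each side, so the total weight is $\Omega\le CG^d\log(2GR_1/R_0)$.

Fix a pair satisfying \eqref{eq:apart}. Put $\delta=|x_i-x_j|$ and $r_k=\min\{\rho(x_i,x_k),\rho(x_j,x_k)\}$. The $k$-th term of the sum is at most $\log(1+2\delta/r_k)$. If $r_k\ge4\delta/\eta$, this is at most $\eta/2$. Otherwise, take the point of the pair that attains $r_k$, and consider the dyadic cubes that contain it and have side in $[r_k/G,\ \delta/(k_0\sqrt d)]$. Each of them separates the pair and counts the landmark $k$. Their number is at least
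\[\log_2\frac{G\delta}{k_0\sqrt d\,r_k}-1=\log_2\frac{6\delta}{\eta r_k}\ge\log(1+2\delta/r_k).\]
Averaging over $k$ shows that the cubes separating the pair have total weight at least $\eta/2$.

Now draw $\lceil6(\Omega/\eta)\log m\rceil$ cubes independently, with probabilities $\omega(Q)/\Omega$. A given pair is missed with probability at most $m^{-3}$, so some outcome misses no pair.
\end{proof}

A star with many leaves has potentials that say nothing about most of its points. The last lemma excludes this in hyperbolic space of fixed dimension.

\begin{lem}\label{lem:signal}
If no closed ball of radius $1$ contains $3m/4$ of the points of $S$, then there are $E,E'\subset S$, each of size at least $cm$, with
\[D_{ik'}-D_{ik}-D_{i'k'}+D_{i'k}\ge c\qquad\text{for all }i,k\in E,\ i',k'\in E'.\]
\end{lem}
\begin{proof}
Apply the centerpoint theorem \cite[Thm.~1.4.2]{matousek} in the Klein model. It gives a point $o$ such that every closed half-space containing $o$ contains at least $m/(d+1)$ of the points. Use the ball model centred at $o$, and partition the ball into $C$ cells of diameter at most a small absolute constant $\epsilon_0\le0.01$. Call a cell heavy if it contains at least $cm$ points, with $c$ so small that the other cells together contain fewer than $m/(d+5)$.

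Suppose that any two heavy cells are within distance $0.1$. Then they all lie within distance $0.12$ of some point $z$. If $|z|>0.12$, they lie in the open half-space $\{y:\langle y,z\rangle>0\}$, contrary to the choice of $o$. If $|z|\le0.12$, they lie in the hyperbolic ball of radius $1$ about $o$, contrary to the hypothesis. So two heavy cells are more than $0.1$ apart. Let $E,E'$ be their index sets.

For $x,x'$ in these two cells, $\tilde\rho(x,x')^2-\tilde\rho(x,x)\tilde\rho(x',x')\ge|x-x'|^2\ge1/100$. The function $\tilde\rho$ is uniformly continuous and at most $5$ on the closed ball. Hence, for $\epsilon_0$ small enough,
\[\tilde\rho(x_i,x_{k'})\,\tilde\rho(x_{i'},x_k)\ge\tilde\rho(x_i,x_k)\,\tilde\rho(x_{i'},x_{k'})+1/200.\]
By \eqref{eq:ball}, the expression in the lemma is twice the logarithm of the ratio of these two products. It is therefore at least $2\log(1+1/5000)$.
\end{proof}

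\subsection{Finding a good split}
Fix a call of the algorithm with $m>L^{21}$, and condition on the earlier levels. Call an event \emph{negligible} if its probability is at most $e^{-cL^2}$. A union of $e^{CL}$ negligible events is negligible. By the standard tail bounds for Gaussian variables, Gaussian matrices and $\chi^2$ variables \cite{wainwright}, the following hold outside a negligible event.
\begin{enumerate}[label=(N\arabic*)]
\item All entries of $\Xi^1$ are at most $\nu L$ in absolute value, and $\norm{\Xi^1}_{\mathrm{op}}\le3\nu\sqrt m$.
\item $\norm{\Xi^2w}_\infty\le\nu L\norm{w}_2$ for every vector $w$ by which $Y^2$ is multiplied in Step 2.
\item For every listed split, $|\langle\Xi^3_{AB},\hat M-D_{AB}\rangle|\le\nu L\norm{\hat M-D_{AB}}_F$ and $\big|\norm{\Xi^3_{AB}}_F^2-\nu^2|A||B|\big|\le4\nu^2mL$.
\end{enumerate}
Here we use that the weight vectors are independent of $\Xi^2$, and that the splits and the matrices $\hat M$ are independent of $\Xi^3$.

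Say that $f$ is \emph{$(\phi,\lambda)$-spread} on $T$ if $|f_i-f_j|\ge\lambda$ for at least $\phi m^2$ ordered pairs in $T$.

\begin{lem}\label{lem:sweep}
Let $f$ be $(\phi,\lambda)$-spread on $T$, and let $|\hat f-f|\le\lambda L^{-6}$ on $T$. Let $q$ be the $\lceil\phi m/4\rceil$-th smallest value of $f$ on $T$. Then some sweep of $\hat f$ on $T$ satisfies
\[|A|,|B|\ge\phi m/4,\qquad|T\setminus(A\cup B)|\le L^{-5}m,\qquad\min_Bf-\max_Af\ge\lambda L^{-6},\qquad\max_Af\le q+\lambda.\]
\end{lem}
\begin{proof}
At least $\phi m/4$ values of $f$ are at most $q$. At least $\phi m/4$ values are at least $q+\lambda$: otherwise fewer than $\phi m/2$ would lie outside $[q,q+\lambda)$, and $f$ would not be spread. Cut the middle third of $[q,q+\lambda]$ into $\lceil L^5\rceil$ equal intervals. One of them has at most $L^{-5}m$ values of $\hat f$ in its interior. Take its endpoints as $t$ and $t'$.
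\end{proof}

\begin{lem}\label{lem:sdp}
Assume (N1) and $\lambda\ge\nu L^9/\sqrt{|\Lambda|}$. Suppose that some $w^*\in\RR^\Lambda$ with zero sum and $\norm{w^*}_\infty\le1/|\Lambda|$ has a potential that is $(\phi,\lambda)$-spread on $T$, where $\phi>0$ depends only on $d$. Then, with probability at least $c$, the vector $w=\textup{\texttt{weights}}(T,\Lambda,\lambda)$ satisfies $\norm{w}_\infty\le L/|\Lambda|$ and $Dw$ is $(c,c\lambda)$-spread on $T$.
\end{lem}
\begin{proof}
The number $\sqrt{\Psi_Z(W)}$ is the Euclidean norm of the array $\min\{\lambda,|W^{1/2}(Z_i-Z_j)|\}$. So for every feasible $W$,
\[\left(\sqrt{\Psi_{Y^1}(W)}-\sqrt{\Psi_D(W)}\right)^2\le\sum_{i,j\in T}|W^{1/2}(\Xi^1_i-\Xi^1_j)|^2\le2m\norm{\Xi^1}_{\mathrm{op}}^2\tr W\le\frac{18\nu^2m^2}{|\Lambda|}\le\frac{18\lambda^2m^2}{L^{18}}.\]
The matrix $w^*w^{*\top}$ is feasible and has $\Psi_D\ge\phi\lambda^2m^2$. Therefore $\Psi_D(\hat W)\ge\phi\lambda^2m^2/4$.

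A centred normal variable $z$ of variance $v$ has $\mathbb E\min\{\lambda^2,z^2\}\ge\frac14\min\{\lambda^2,v\}$. Hence $\mathbb E\Psi_D(ww^\top)\ge\phi\lambda^2m^2/16$. Since $\Psi_D\le\lambda^2m^2$, we get $\Psi_D(ww^\top)\ge\phi\lambda^2m^2/32$ with probability at least $\phi/32$. In that case $Dw$ is $(\phi/64,\sqrt\phi\,\lambda/8)$-spread. The bound on $\norm{w}_\infty$ fails with negligible probability.
\end{proof}

\begin{prop}\label{prop:split}
Outside a negligible event, Step 2 lists an admissible split with
\[\cost(A,B)\le\nu^2m\left(1+\min\{s,\sqrt n\}\right)L^C.\]
\end{prop}
\begin{proof}
Let $\Delta$ be the least radius of a closed hyperbolic ball containing at least $3m/4$ of the points, and let $o$ be its centre. Put $\Delta_0=\nu L^{10}/\sqrt m$. For $\norm{v}_1\le1/4$, the function $F(x)=\sum_k(u_k+v_k)\,\dist(x,x_k)$ is $2$-Lipschitz. For $x_k$ in the ball, $\dist(x,x_k)-\dist(o,x_k)\ge\dist(x,o)-2\Delta$. For every $k$, the absolute value of this difference is at most $\dist(x,o)$. It follows that
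\begin{equation}\label{eq:coercive}
F(x)-F(o)\ge\tfrac14\dist(x,o)-2\Delta,\qquad\text{while }F(x_i)\le F(o)+2\Delta\text{ for at least }3m/4\text{ points}.
\end{equation}
We distinguish five cases, which together cover all configurations.

\medskip\noindent\emph{Case 1: $\Delta\le\Delta_0$.} Take $v=0$. Let $A$ consist of the $\lfloor m/2\rfloor$ indices with the smallest values of $Y^2u$, and let $B=S\setminus A$. Almost surely there are no ties, so this split is listed in (a). By (N2), $Y^2u$ is within $\Delta_0$ of $Du$. By \eqref{eq:coercive}, all points of $A$ are then within $24\Delta_0$ of $o$. Comparing $D_{AB}$ with the rank-one matrix $M_{ij}=\dist(o,x_j)$ gives $\cost(A,B)\le Cm^2\Delta_0^2+\nu^2m\le\nu^2mL^C$.

\medskip\noindent\emph{Case 2: $\Delta_0<\Delta\le1$.} Cover the ball by $C$ balls of radius $\Delta/8$. One of them contains a set $E$ of at least $cm$ points. By the minimality of $\Delta$, at least $m/4$ points are farther than $7\Delta/8$ from its centre. Let $w_0$ be the uniform probability vector on $E$. Then $Dw_0\le\Delta/4$ on $E$, and $Dw_0\ge3\Delta/4$ on those $m/4$ points. So $Dw_0$ is $(c,\Delta/2)$-spread, and one of $Du$ and $D(w_0-u)$ is $(c,\Delta/4)$-spread.

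If it is the latter, apply Lemma~\ref{lem:sdp} with $T=\Lambda=S$, $w^*=c(w_0-u)$ and a dyadic $\lambda$ of order $\Delta$. Outside a negligible event, one of the $L^2$ draws in (b) has $\norm{w}_1\le L$ and a $(c,c\Delta)$-spread potential. Then one of the two vectors $D(u\pm w/(4L))$ is $(c,c\Delta/L)$-spread.

In both situations the algorithm sweeps an estimate of a $(c,c\Delta/L)$-spread function $F$ that satisfies \eqref{eq:coercive}. The estimation error is at most $2\nu L/\sqrt m\le2\Delta L^{-9}$, so Lemma~\ref{lem:sweep} gives an admissible split. On $A$ we have $F\le F(o)+3\Delta$, and hence $\dist(x_i,o)\le20\Delta$. The gap in $F$ shows that points of $A$ and $B$ are at distance at least $\Delta L^{-8}$.

Place $o$ at height $1$. On the hyperbolic ball of radius $21$ about $o$, hyperbolic and Euclidean distances are comparable. Hence the dyadic cubes of side about $c\Delta L^{-8}$ that contain points of $A$ separate all of $A\times B$, and there are at most $CL^{8d}$ of them. Lemma~\ref{lem:rank} gives $\cost(A,B)\le\nu^2mL^C$.

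\medskip\noindent\emph{Case 3: some $f=D(e_a-e_b)$ is $(4\theta,\beta)$-spread on $S$.} Its estimation error is at most $2\nu L\le\beta L^{-6}$. Lemma~\ref{lem:sweep} gives an admissible sweep in (a) across which $f$ has a gap of at least $L^2$. Place $x_a,x_b$ on the vertical axis, at heights $h,h'$. By \eqref{eq:half} and \eqref{eq:axis}, $f_i$ is within $2\log2$ of
\[\mathrm{const}+2\log\frac{\max\{|x_i|,h\}}{\max\{|x_i|,h'\}},\]
which is a monotone $2$-Lipschitz function of $\log|x_i|$. So the norms $|x_i|$ on one side of the split are smaller than those on the other side by a factor of at least $e^{L^2/3}$. The $2^d$ dyadic cubes of a suitable size with a corner at the origin then separate $A\times B$, and $\cost(A,B)\le\nu^2mL^C$.

\medskip\noindent\emph{The groups, when Case 3 fails.} Let $g(i,j)=(x_i|x_j)_{x_a}$, so that $|\hat g-g|\le2\nu L$ by (N1). Up to an additive constant, $g(\cdot,j)$ equals $\frac12D(e_a-e_j)$. Since Case 3 fails, for each $j$ there is $j'$ such that, with $t_j=g(j',j)$,
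\begin{equation}\label{eq:window}
|g(i,j)-t_j|<\beta/2\qquad\text{for all but at most }4\theta m\text{ indices }i.
\end{equation}
Choose $b$ with $t:=t_b$ maximal, and consider $\texttt{groups}(b,b')$. By \eqref{eq:window}, $|S\setminus S_0|\le4\theta m$. Note that $4\nu L$ and $\delta_0\lceil\log_2m\rceil$ are both less than $\beta/10$. If $i\ne j$ lie in the same group, then \eqref{eq:chain} gives $g(i,j)>t+\beta/2\ge t_j+\beta/2$. By \eqref{eq:window}, each group therefore has at most $5\theta m$ points. Moreover,
\begin{equation}\label{eq:range}
g(i,j)\ge t-3\beta\ \text{ for all }i,j\in S_0,\qquad g(i,j)\le t+2\beta\ \text{ for }i,j\text{ in different groups}.
\end{equation}
The first bound is \eqref{eq:chain} for the chain $x_i,x_b,x_j$. The second holds because $i$ and $j$ are not joined by an edge.

\medskip\noindent\emph{Case 4: Case 3 fails and $m\le\nu^2L^{21}$.} The split in (c) is admissible, since the groups are small. For $i\ne j$ in $S_0$, let $g^*(i,j)$ be the maximum, over all chains from $i$ to $j$ in $S_0$, of the least value of $g$ on a link. By \eqref{eq:chain}, $g\le g^*\le g+CL$. For each $r$, the relation ``$i=j$ or $g^*(i,j)\ge r$'' is an equivalence relation. Its indicator matrix $P_r$ is positive semidefinite with trace at most $m$. By \eqref{eq:range}, on $A\times B$ we have
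\[g^*=t-3\beta+\int_{t-3\beta}^{t+3\beta}P_r\,dr.\]
Now $D_{ij}=D_{ia}+D_{ja}-2g(i,j)$. So $D_{AB}$ is the sum of a matrix of rank at most $2$, a matrix of nuclear norm at most $12\beta m$, and the matrix $2(g^*-g)$. Keeping the singular values above $\nu\sqrt m$ in the second summand gives
\begin{equation}\label{eq:slow}
\cost(A,B)\le C\left(\nu^2m+\beta\nu m^{3/2}+m^2L^2\right).
\end{equation}
Since $L^{21}<m\le\nu^2L^{21}$, we have $\nu>1$, $\beta\le2\nu L^8$ and $m^2\le\nu^2mL^{21}$. Also $\sqrt m\le L^{13}\min\{s,\sqrt n\}$. The claimed bound follows.

\medskip\noindent\emph{Case 5: Case 3 fails, $m>\nu^2L^{21}$ and $\Delta>1$.} Take $E,E'$ from Lemma~\ref{lem:signal} and intersect them with $S_0$. They still have at least $cm$ points. Consider one trial of (d). For $U\subset S_0$, the number $|U\cap\Lambda|$ has mean $L^{-2}|U|$ and variance at most $5\theta m\,L^{-2}|U|$. By Chebyshev's inequality, with probability at least $1/2$ it is within a factor $2$ of its mean for each of $U=S_0,E,E'$. On this event $m/(4L^2)\le|\Lambda|\le2m/L^2$, and hence $\nu L^9/\sqrt{|\Lambda|}\le2L^{-1/2}$.

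Let $w^*$ be a small constant times the difference of the uniform probability vectors on $E'\cap\Lambda$ and $E\cap\Lambda$, so that $\norm{w^*}_\infty\le1/|\Lambda|$. By Lemma~\ref{lem:signal}, the values of $Dw^*$ on $E\cap T$ exceed those on $E'\cap T$ by at least $c$. So Lemma~\ref{lem:sdp} applies with a dyadic $\lambda$ depending only on $d$. Outside a negligible event, one of the $L^2$ trials for this $\lambda$ has $\Lambda$ as above, $\norm{w}_\infty\le L/|\Lambda|$, and a potential $Dw$ that is $(c,c)$-spread on $T$. Its estimation error is at most $\nu L^2/\sqrt{|\Lambda|}\le L^{-7}$.

Lemma~\ref{lem:sweep} now gives a sweep with $|A|,|B|\ge cm$ and a gap of $cL^{-6}$. It leaves out at most $4\theta m+|\Lambda|+L^{-5}m\le3L^{-2}m$ points of $S$, so it is admissible. As $w$ has zero sum, \eqref{eq:half} gives
\[(Dw)_j-(Dw)_i=2\sum_{k\in\Lambda}w_k\left(\log\rho(x_j,x_k)-\log\rho(x_i,x_k)\right).\]
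Thus all pairs in $A\times B$ satisfy \eqref{eq:apart} with $\eta=L^{-8}$, in any half-space coordinates.

It remains to bound the number of scales. There is a direction at $x_a$ that makes an angle of at least $1/m$ with the direction to every $x_i\ne x_a$. Choose coordinates in which this direction points upwards and $x_a$ lies on the vertical axis at height $1$. Then $|x_i|\le\cot(1/(2m))\le2m$ for all $i\in S$. By \eqref{eq:half} and \eqref{eq:axis},
\[g(i,j)=\log\frac{\rho(x_i,x_a)\,\rho(x_j,x_a)}{2\rho(x_i,x_j)}=-\log\rho(x_i,x_j)+O(L).\]
Points of $T$ and of $\Lambda$ lie in different groups. By \eqref{eq:range}, Lemma~\ref{lem:hit} therefore applies with $R_0=e^{-t-3\beta}$ and $R_1=e^{-t+4\beta}$. It yields $\beta L^C$ cubes, and Lemma~\ref{lem:rank} gives $\cost(A,B)\le\nu^2m(1+s)L^C$. This is the claim, because $s\le\nu\le\sqrt n$ in this case.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
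We first recall the oracle inequality for thresholding, cf.\ \cite{bunea}. Fix a listed split. Put $\tau=3\nu\sqrt m$ and $\varepsilon=\norm{\hat M-D_{AB}}_F$. The matrix $\hat M$ minimizes $\norm{Y^1_{AB}-M}_F^2+4\tau^2\rank M$. Let $\hat r$ be its rank, and let $M$ be any matrix, with rank $r$ and $\varepsilon_M=\norm{M-D_{AB}}_F$. By (N1),
\begin{align*}
\varepsilon^2+4\tau^2\hat r&\le\varepsilon_M^2+4\tau^2r+2\tau\sqrt{\hat r+r}\,(\varepsilon+\varepsilon_M)\\
&\le\varepsilon_M^2+4\tau^2r+4\tau^2(\hat r+r)+\tfrac12\varepsilon^2+\tfrac12\varepsilon_M^2.
\end{align*}
Hence $\varepsilon^2\le C\cost(A,B)$. By (N3), the score in Step 3 differs from $\varepsilon^2$ by at most $\varepsilon^2/2+6\nu^2mL$. By Proposition~\ref{prop:split}, the selected split therefore has
\begin{equation}\label{eq:node}
\varepsilon^2\le\nu^2m\left(1+\min\{s,\sqrt n\}\right)L^C.
\end{equation}

Next we bound the size of the recursion. The split of Case 1 is almost surely listed and admissible, so Step 3 is well defined. Each level reduces the sizes by a factor of at most $1-\theta$, so at most $H$ levels use copies. Suppose that $|A|=pm\le|B|$. By \eqref{eq:adm}, $|S\setminus B|/m\le\min\{2/3,\ p(1+1/L)\}$. Since $(1+1/L)(2/3)^{3/L}\le1$,
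\[|S\setminus A|^{1+3/L}+|S\setminus B|^{1+3/L}\le(1-p)\,m^{1+3/L}+p\,m^{1+3/L}=m^{1+3/L}.\]
The sizes of the sets on any one level thus sum to at most $n^{1+3/L}\le e^3n$.

Consequently there are $O(nH)$ calls, each of which takes polynomial time. Outside a negligible event, \eqref{eq:node} holds for all calls that pass Step 1, and all entries of $Y-D$ are at most $sL$ in absolute value. A call that stops in Step 1 then has error at most $s^2L^{23}m$. We sum over all calls, use $\nu\le3sL^2$, and undo the rescaling.
\end{proof}

\section{Statistical and computational limits}\label{sec:limits}

\subsection{Stress minimization}
\begin{proof}[Proof of Thm.~\ref{thm:stress}]
This is the usual covering argument for least squares, with a bound on the covering numbers that does not involve the curvature. For $r>0$, let $\mathcal D_r$ be the set of matrices $Z=D(X')$ with $\norm{Z-D}_F\le r$. Compare each entry $Z_{ij}$ with the values $D_{ij}+kr/n^2$, for integers $|k|\le n^2$. Two matrices in $\mathcal D_r$ with the same comparisons are within Frobenius distance $r/n$. A comparison with a value $t\ge0$ is given by the sign of $x_i'\circ x_j'-\cosh(\sqrt\kappa\,t)$. The number of sign patterns of $M$ quadratic polynomials in $N$ real variables is at most $(CM)^N$ \cite[Thm.~6.2.1]{matousek}. Here $M\le3n^4$ and $N=n(d+1)$, so $\mathcal D_r$ contains an $(r/n)$-net of size $n^{Cn}$.

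Write $Y=D+\sigma\xi$. Take a union bound over these nets, for the $O(\log n)$ values $r=2^j\sigma$ between $\sigma$ and $8C_1\sigma n$. With probability at least $1-1/n$ we get $\norm{\xi}_F\le C_1n$, for a suitable constant $C_1$, and
\[\langle\xi,Z-D\rangle\le C\sqrt{n\log n}\,\norm{Z-D}_F\qquad\text{whenever }\sigma\le\norm{Z-D}_F\le4C_1\sigma n.\]
Outside this range we use the Cauchy--Schwarz inequality. In all cases,
\[2\sigma\langle\xi,Z-D\rangle\le\tfrac12\norm{Z-D}_F^2+C\sigma^2n\log n.\]
The assumption on the stress says that $\norm{Z-D}_F^2\le2\sigma\langle\xi,Z-D\rangle+\Gamma$, and the upper bound follows.

For the converse, place $x_i$ at position $i\sigma+t_i$ on a geodesic, where $t_i\in\{0,\epsilon\sigma/\sqrt n\}$ for $i\le n/2$ and $t_i=0$ otherwise. Two such configurations satisfy $n|t-t'|^2\le\norm{D-D'}_F^2\le2n|t-t'|^2$. By the Varshamov--Gilbert bound there are $e^{cn}$ of them with pairwise $\norm{D-D'}_F^2\ge c\epsilon^2\sigma^2n$. The Kullback--Leibler divergences between their data are at most $\epsilon^2n$. For a small constant $\epsilon$, Fano's inequality \cite[Ch.~15]{wainwright} gives the claim.
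\end{proof}

\subsection{Reduction from planted clique}
\begin{proof}[Proof of Thm.~\ref{thm:hard}]
Suppose that such an estimator exists. Rescale to $\kappa=1$ and $\sigma=s=n^\alpha$. Let $\gamma=\min\{\alpha,1/2\}$. We may assume $\epsilon<\gamma$. Given a graph on a vertex set $V$ of size $N$, set
\[n=\lceil N^{1/(2\gamma-3\epsilon/4)}\rceil,\qquad k=\lfloor n^{\gamma-\epsilon/2}\rfloor,\qquad R=s/\log^2n.\]
Then $k\le N^{1/2-\epsilon'}$ for some $\epsilon'>0$, and
\begin{equation}\label{eq:param}
N=o(n),\qquad N\log^2n=o(sk).
\end{equation}
We construct a test for a planted clique $K\subset V$ of size $k$.

\medskip\noindent\emph{A random configuration.} Divide $n$ objects into $J=\lfloor n/(2N)\rfloor$ blocks and a remainder. Each block consists of $q=\lfloor N/k\rfloor$ \emph{clusters} of $k$ objects and $N-k$ single objects. The remainder forms block $J+1$ and consists of single objects. Each cluster and each single object in block $j$ receives an independent uniform \emph{site} $z\in[jn,jn+1]$, and is placed at $(z,e^{-R/2})$ in the upper half-plane. Finally, the objects are labelled uniformly at random.

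The distance between sites $z,z'$ is $\psi(z-z')$, where $\psi(z)=2\arsinh(|z|e^{R/2}/2)$. With probability $1-O(n^{-2})$, all sites drawn here and below are at least $n^{-4}$ apart. Distances are then $0$ within a cluster and $R+O(\log n)$ between different sites. Also $|\psi'(z)|\le2/|z|$.

\medskip\noindent\emph{Inserting the graph.} Choose one of the first $J$ blocks at random. Let $V$ take the place of its $N-k$ single objects and one of its clusters. Give every $i\in V$ its own site $z_i$, and draw one further site $z_*$ in this block. Generate the remaining sites $z_j$ and the labels as above. Call the resulting distance matrix $D^0$; it is known to the test.

Let $D$ be the distance matrix after the objects of $K$ have been moved to $z_*$. This configuration has the distribution described above, and given the configuration, $K$ is uniform among its $Jq\ge n/(8k)$ clusters. For $i\in V$ and $j\ne i$ put $v_i(j)=\psi(z_*-z_j)-\psi(z_i-z_j)$, and let all other $v_i(j)$ be zero. For $i\ne j$ in $V$ put $c_{ij}=-D^0_{ij}-v_i(j)-v_j(i)$, and let all other $c_{ij}$ be zero. Then for $i\ne j$,
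\begin{equation}\label{eq:decomp}
D_{ij}=D^0_{ij}+\one_K(i)\,v_i(j)+\one_K(j)\,v_j(i)+\one_K(i)\one_K(j)\,c_{ij}.
\end{equation}
The test knows $v_i$ and $c_{ij}$. We have $|v_i(j)|\le C\log n$ within the block and $|v_i(j)|\le C/n$ outside it. Hence $|v_i|\le C\sqrt N\log n$ and $|c_{ij}|\le2R$.

\medskip\noindent\emph{Simulating the data.} Let $\mu=1/\log n$, and let $p_\mu$ be the density of $\cN(\mu,1)$. Replace each edge of the graph by a draw from $p_\mu$. Replace each non-edge by a draw from the density proportional to $(2p_0-p_\mu)_+$, using rejection sampling from $p_0$. The function $2p_0-p_\mu$ is negative only beyond $\mu^{-1}\log2$. So a fair bit is mapped to within $e^{-c\log^2n}$ of $\cN(0,1)$ in total variation. Up to a total variation error $o(1)$, we thus have independent $\cN(\mu\one_K(i)\one_K(j),1)$ variables for the pairs in $V$, conditionally on $K$.

Split each of them into three independent variables $G_{ij},G'_{ij},G'_{ji}$, normalized to variance $1$. Their mean is $\mu_1\one_K(i)\one_K(j)$, where $\mu_1=\mu/\sqrt3$. The row sums $G_i=(N-1)^{-1/2}\sum_{j\ne i}G'_{ij}$ are independent $\cN(\mu_2\one_K(i),1)$ variables, where $\mu_2=\mu_1(k-1)/\sqrt{N-1}$.

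Let $s_0=s/\sqrt3$. If $G\sim\cN(\mu'\chi,1)$ with unknown $\chi\in\{0,1\}$, and $v$ is a known vector with $|v|\le\mu's_0$, then
\[Gv/\mu'+\cN\left(0,\ s_0^2I-vv^\top/\mu'^2\right)\ \sim\ \cN(\chi v,\ s_0^2I).\]
For large $n$ we have $|c_{ij}|\le\mu_1s_0$, and $|v_i|\le\mu_2s_0$ by \eqref{eq:param}. So the $G_i$ and $G_{ij}$ yield independent
\[U_i\sim\cN\left(\one_K(i)v_i,\ s_0^2I\right),\qquad U_{ij}\sim\cN\left(\one_K(i)\one_K(j)c_{ij},\ s_0^2\right).\]
When an index lies outside $V$ we use pure noise. Set $Y_{ij}=D^0_{ij}+U_i(j)+U_j(i)+U_{ij}$ for $i<j$. By \eqref{eq:decomp}, and up to total variation $o(1)$, the matrix $Y$ follows the model \eqref{eq:model} for $D$, conditionally on $K$, the sites and the labels.

\medskip\noindent\emph{The test.} Run the estimator on $Y$, and put $\hat K_i=\{j:\hat D_{ij}<R/2\}$. Accept if, for some $i\in V$, the set $\hat K_i\cap V$ has at least $k/2$ vertices and edge density at least $3/4$ in the given graph. Without a planted clique, the probability that any such set exists is at most $\sum_{t\ge k/2}N^te^{-t(t-1)/16}=o(1)$.

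With a planted clique, $\norm{\hat D-D}_F^2\le s^2n^{1+\gamma-\epsilon}$ holds with probability at least $1/2-o(1)$. Call $(i,j)$ a mistake if exactly one of $j\in\hat K_i$ and $D_{ij}=0$ holds. Each mistake contributes at least $R^2/9$ to the error. So there are at most $9n^{1+\gamma-\epsilon}\log^4n\le kn^{1-\epsilon/3}$ mistakes.

In the exact model, $K$ is still uniform among at least $n/(8k)$ clusters, given the configuration and $\hat D$. The expected number of mistakes with $i\in K$ is therefore at most $8k^2n^{-\epsilon/3}$. By Markov's inequality, with conditional probability $1-o(1)$ some $i\in K$ has $|\hat K_i\,\triangle\,K|\le k/100$, and then the test accepts. The two acceptance probabilities differ by at least $1/2-o(1)$, contrary to the hypothesis.
\end{proof}

\subsection{Flat space and trees}
\begin{proof}[Proof of Cor.~\ref{cor}]
Rescale to $\sigma=1$. For (i), take $\kappa=n^{-3K-10}$, translate one point to the origin, and map the points into $\cH_d$ by an exponential map. This changes each distance by at most $C\kappa n^{3K}=Cn^{-10}$, and it changes the law of $Y$ by $o(1)$ in total variation. Now apply Theorem~\ref{thm:main}.

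For (ii), the tree metrics on $n$ points lie in a union of $n^{Cn}$ linear spaces of dimension at most $2n$, one for each tree topology. This gives nets of size $n^{Cn}$, and the proof of Theorem~\ref{thm:stress} applies.

Next, run \texttt{L-sweep} with $s=1$. In a tree, $D(e_a-e_b)$ is an affine function of the position of the projection onto the path from $x_a$ to $x_b$. So in Case 3 all paths from $A$ to $B$ pass through one point, and $D_{AB}$ has rank at most $2$. If Case 3 fails, the argument of Case 4 applies for every $m$ with $g^*=g$, and gives \eqref{eq:slow} without its last term. Thus some listed split has cost at most $m^{3/2}L^C$, and summing over the recursion gives $n^{3/2}L^C$.

For the lower bound, use the reduction with $\alpha=1/2$ and $\psi(z)=R$ for $z\ne0$, $\psi(0)=0$. Then $D$ is the metric of points on a star, and all $v_i$ vanish.
\end{proof}

\subsection{Scope of the results}
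\begin{description}
\item[Distances and coordinates.] The output of \texttt{L-sweep} is a matrix assembled from blocks, and need not be a hyperbolic distance matrix. Both lower bounds hold for all estimators, and so apply to embedding methods in particular. We have not shown that the rate of Theorem~\ref{thm:main} can be attained efficiently by a point configuration.
\item[Runtime.] The algorithm reads the whole matrix and chooses new landmarks in every call. The exponent of the logarithm is large and grows with $d$. The algorithm serves to determine the polynomial-time rate, and we make no claim about its practical speed.
\item[Noise model.] The errors are assumed to be independent and Gaussian, with $\sigma$ and $\kappa$ known. The deviations of shortest-path distances from a hyperbolic metric are in general dependent, and the theorems do not cover such deviations.
\end{description}

\end{document}
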